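# Fastest Mixing Networks of Queues: When Local Policies Match Centralized Reversible Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—A queuing policy can be tuned so that one queue approaches a target distribution quickly. For a network of $n$ queues, the same design problem has exponentially many variables. We study it for reversible continuous-time protocols with a product-form target and a budget on the mean traffic of each link. For open networks with identical targets, we find the optimal relaxation time exactly, on every topology. It is attained by a rule that reads only the two queues at a link. For unequal targets with unbounded buffers, the Jackson policy, in which a sender reads only its own queue, is optimal up to an explicit additive term. Our main theorem extends this to large closed networks, up to a factor $1+n^{-c}$, provided that the single-queue parameters are bounded by a small power of $n$ and the population is near its mean. No monotonicity or smoothness of the rates is assumed. In particular, we obtain the exact leading term of the spectral gap of every zero-range process whose single-site chain has a gap at the given density, on regular graphs whose random walk gap tends to 0 or to 1.**

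***Index Terms*—Queuing networks, fastest mixing Markov chain, spectral gap, zero-range process, decentralized control.**

## I. Introduction

Nguyen-Huu, Duong and Nguyen [1] proposed to express Quality of Service (QoS) requirements as a target distribution for the queue length, and then to select the policy that converges to it fastest. Their convex programs treat a single queue. A protocol, however, runs on many queues that feed one another. How fast does the whole network converge, and how much speed is lost when decisions are made locally?

**Network as a Queuing Policy.** We regard a protocol as a Markov chain on the vector of queue lengths. In an *open* network, packets enter and leave. In a *closed* network, a fixed number of packets circulate, as under window flow control. A centralized protocol may consult every queue before each transmission.

**Arbitrary Targets.** Targets obtained by optimizing a cost need not be regular, and one example in [1] is bimodal. The service rates that produce such targets are far from monotone. The standard spectral gap estimates for closed networks do not cover general rates of this kind.

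**Contribution:** We show that the optimal relaxation time is governed by an $n\times n$ eigenvalue problem. Its value $\Lambda_\sigma$ depends on the targets only through their variances.

- For open networks with identical targets, the optimum equals $\Lambda_\sigma$ (Theorem 1).
- For open networks with unequal targets of full support, the Jackson policy relaxes in time at most $\Lambda_\sigma+2\max_iC_iR_i$. Here $C_i$ is the relaxation time of queue $i$ in isolation and $R_i$ is an effective resistance (Theorem 2).
- The same bounds hold up to a factor $1+o(1)$ for large closed networks, under polynomial bounds on the single-queue parameters and with a population near its mean (Theorem 3). This is the main result.

Unlike [1], we work in continuous time and constrain mean traffic. Optimality always refers to relaxation time, among reversible protocols with the same joint target.

## II. Related Work

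**Fastest mixing chains.** The problem was posed in [2], and in continuous time with a traffic budget in [3]. Exact solutions on paths appear in [4], and approximate targets are studied in [1], [5]. For diffusions, Stein kernels are known to be linked to optimal dynamics [6]. Theorem 1 combines the one-dimensional Stein kernel inequality [7] with the reduction of stirring with reservoirs to a single walker, familiar for exclusion processes [8].

**Open networks.** Product forms are classical [9]. Lorek and Szekli [10] characterize when an open Jackson network has a spectral gap, and give computable bounds. Theorem 2 identifies the leading term whenever the resistance term is of lower order. Its additive form is close in spirit to Courtade's study of the Poincaré constant of a sum [11].

**Closed networks.** A closed Jackson network is a zero-range process. The order of its gap is known for Lipschitz rates that increase at infinity [12], [13], and for constant rates [14]. General bounded rates are described as open in [15, Sec. 12.4]. Hermon and Salez [16] bound the gap below by the random walk gap times the complete-graph gap, and above by testing linear functions. Corollary 4 computes the complete-graph gap. It also shows that their upper bound is asymptotically exact on regular graphs with vanishing gap. Unlike [12]–[14], it concerns a fixed density.

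**Tools.** Barthe and Milman [17] transfer inequalities from product measures to conditioned ones under curvature assumptions. For Gamma laws, a radial map does this [18]. Our transport along a Stein kernel can be viewed as a random version of that map for arbitrary lattice laws. We also use the Hoeffding decomposition [19] and localization by a partition of unity [20].

## III. Preliminaries

### A. Networks, Targets, and Protocols

The queues are $1,\dots,n$, and node $0$ is the outside. Each link has a budget $w_{ij}=w_{ji}\ge0$. For $x\in\mathbb R^n$, put $x_0=0$ and

$$|x|_w^2=x^T\mathcal L(w)x=\sum_{0\le i<j\le n}w_{ij}(x_i-x_j)^2 .$$

The network is *open* if the positive budgets connect $\{0,\dots,n\}$. It is *closed* if all $w_{0i}=0$ and they connect $\{1,\dots,n\}$.

Queue $i$ has a target $\mu_i$ on $\mathbb N=\{0,1,\dots\}$, with mean $\rho_i$ and variance $\sigma_i^2<\infty$. The joint target of an open network is $\mu=\mu_1\otimes\dots\otimes\mu_n$. Let $\Omega_m=\{\eta\in\mathbb N^n:\sum_i\eta_i=m\}$. The joint target of a closed network with $K$ packets is $\nu=\mu(\cdot\mid\Omega_K)$.

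*Definition 1 (Protocol):* A protocol is a continuous-time Markov chain that is reversible for the joint target and moves one packet across one link at each transition. Its stationary rate of packets from $i$ to $j$ is at most $w_{ij}$. Its transition rates may depend on all queue lengths.

*Definition 2 (Jackson policy):* Suppose each $\mu_i$ is positive on $\mathbb N$. Put $r_i(0)=0$ and $r_i(k)=\mu_i(k-1)/\mu_i(k)$. The Jackson policy sends a packet from queue $i$ to node $j$ at rate $w_{ij}r_i(\eta_i)$. Packets enter queue $i$ from outside at rate $w_{0i}$.

Write $T_if(\eta)=f(\eta+e_i)$ and $\nabla_if=T_if-f$. Let $E_i$ integrate out coordinate $i$. Unless indicated otherwise, $E$ and $\|\cdot\|$ refer to $L^2(\mu)$. For a vector field $a$, put $\|a\|^2=\sum_i\|a_i\|^2$ and $\|a\|_w^2=E|a|_w^2$. Functions on $\Omega_m$ are extended by zero.

### B. Relaxation Time and Network Parameters

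*Definition 3 (Relaxation time):* A reversible chain with stationary law $\pi$ and rates $q$ has Dirichlet form

$$\mathcal E(f)=\tfrac12\sum_{\eta,\eta'}\pi(\eta)q(\eta,\eta')\big(f(\eta')-f(\eta)\big)^2.$$

Its relaxation time is the least $t$ such that $\operatorname{Var}_\pi f\le t\,\mathcal E(f)$ for all $f\in L^2(\pi)$.

This is the inverse spectral gap. Our chains have finite stationary jump rate, so by truncation it suffices to test finitely supported $f$.

Let $t_J$ be the relaxation time of the Jackson policy. Since $\mu(\eta+e_i)r_i(\eta_i+1)=\mu(\eta)$, its Dirichlet form is (see also [16])

$$\mathcal E(f)=\|\nabla f\|_w^2\quad\text{(open)},\qquad \mathcal E(f)=\frac{\|(T_if)_i\|_w^2}{\mu(\Omega_K)}\quad\text{(closed)}.\tag{1}$$

Its traffic from $i$ to $j$ is $w_{ij}$ in the open case and $w_{ij}\,\mu(\Omega_{K-1})/\mu(\Omega_K)$ in the closed case.

Let $C_i$ be the least constant with $\operatorname{Var}_{\mu_i}h\le C_iE_{\mu_i}(\nabla h)^2$. This is the relaxation time of queue $i$ alone under unit-rate arrivals. We have $C_i\ge\sigma_i^2$. Also, $C_i<\infty$ exactly when $\sup_k\mu_i(>k)/\mu_i(k)<\infty$; see [10].

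*Definition 4 (Network parameters):* For positive weights $\zeta_i$, let

$$\Lambda(\zeta)=\max_{x\ne0}\frac{\sum_i\zeta_ix_i^2}{|x|_w^2},$$

where in a closed network $x$ is restricted by $\sum_i\zeta_ix_i=0$. Write $\Lambda_\sigma$ for $\zeta_i=\sigma_i^2$ and $\Lambda_C$ for $\zeta_i=C_i$. Let $R_i=\max_x x_i^2/|x|_w^2$ in an open network and $R_i=\max_{j,x}(x_i-x_j)^2/|x|_w^2$ in a closed one. Put

$$\mathcal R=\max_iC_iR_i,\qquad U=\min\{\Lambda_\sigma+2\mathcal R,\ \Lambda_C\}.$$

In the closed case, the restriction amounts to replacing the numerator by $\min_t\sum_i\zeta_i(x_i-t)^2$. Thus $\Lambda(\zeta)$ is monotone and homogeneous in $\zeta$ in both cases.

## IV. Fastest Protocols via Local Policies

**Problem 1 - Fastest Mixing Network.** Given the targets and budgets, find the infimum $t^*$ of the relaxation time over all protocols.

### A. Open Networks

For $f(\eta)=\sum_ix_i\eta_i$, every protocol satisfies $\mathcal E(f)\le|x|_w^2$. In an open network $\operatorname{Var}f=\sum_i\sigma_i^2x_i^2$, so

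$$t^*\ge\Lambda_\sigma.\tag{2}$$

For a law $p$ that is positive on an interval of integers, let $X\sim p$ and define the Stein kernel $\tau_p(k)=\operatorname{Cov}(X,1_{X>k})/p(k)$. The *Stein chain* of $p$ is the $p$-reversible birth-and-death chain with birth rates $\tau_p$.

When all targets equal $p$, with variance $\sigma^2$, we define the *pairwise policy* as follows.

- On link $\{0,i\}$, run the Stein chain of $p$ at speed $w_{0i}/\sigma^2$.
- On link $\{i,j\}$, keep $\eta_i+\eta_j$ fixed. Run the Stein chain of the conditional law of $\eta_i$ given this sum, at speed $2w_{ij}/\sigma^2$.

*Theorem 1 (Identical targets):* Let all targets equal a law $p$ of finite variance whose support is $\mathbb N$ or $\{0,\dots,L\}$ with $L\ge1$. On every open network, the pairwise policy is a protocol with relaxation time $\Lambda_\sigma$. Hence $t^*=\Lambda_\sigma$.

*Proof:* See Appendix. ■

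The next result allows unequal targets and uses less information.

*Theorem 2 (Unequal targets):* Let each $\mu_i$ be positive on $\mathbb N$ with $C_i<\infty$. On every open network,

$$\Lambda_\sigma\le t^*\le t_J\le\min\{\Lambda_\sigma+2\mathcal R,\ \Lambda_C\}.$$

*Proof:* See Appendix. ■

### B. Closed Networks

In a closed network the queue lengths are dependent. A few long queues can also starve the others. We show that neither effect changes the leading term.

*Theorem 3 (Closed networks):* There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let each $\mu_i$ be positive on $\mathbb N$, and suppose that

$$\rho_i\le n^c,\qquad C_i\le n^c,\qquad\sigma_i^2\ge n^{-c},\qquad\Big|K-\sum_i\rho_i\Big|\le n^{3/4}.$$

Then, on every closed network, both $t=t^*$ and $t=t_J$ satisfy

$$(1-n^{-c})\,\Lambda_\sigma\le t\le(1+n^{-c})\min\{\Lambda_\sigma+2\mathcal R,\ \Lambda_C\}.$$

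The Jackson policy meets the budgets after a time change by a factor within $n^{-c}$ of 1.

*Proof:* See Appendix. ■

*Corollary 4 (Exact asymptotics):* Fix a law $p$ that is positive on $\mathbb N$, with mean $\rho$, variance $\sigma^2$ and single-queue relaxation time $C<\infty$. Take closed networks on connected simple regular graphs, with $n\to\infty$, all targets $p$, $w_{ij}=1/\text{degree}$ on edges, and $K/n\to\rho$. Let $\gamma_n$ be the spectral gap of simple random walk. Then

$$(1-o(1))\max\Big\{\frac{\sigma^2}{\gamma_n},\,C\Big\}\le t_J\le(1+o(1))\min\Big\{\frac{\sigma^2}{\gamma_n}+\frac{80C}{\sqrt{\gamma_n}},\ \frac C{\gamma_n}\Big\}.$$

In particular:

1. If $\gamma_n\to0$, then $t_J\sim t^*\sim\sigma^2/\gamma_n$.
2. If $\gamma_n\to1$, then $t_J\to C$.

If instead $\sigma^2<\infty$, $C=\infty$ and $K=\lfloor\rho n\rfloor$, then $t_J\to\infty$, even on expanders.

*Proof:* See Appendix. ■

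For example, take any positive service rates $r(k)$ and any $0<\varphi<\liminf_k r(k)$. The law $p(k)\propto\varphi^k/(r(1)\cdots r(k))$ has $C<\infty$. At its density, the zero-range process with rates $r$ has gap asymptotic to $(\varphi/\sigma^2)\gamma_n$ whenever $\gamma_n\to0$. The factor $\varphi/\sigma^2=d\varphi/d\rho$ is the hydrodynamic diffusion coefficient.

### C. Optimizing the Targets and Budgets

**Problem 2 - Joint Design.** Minimize the relaxation time of an open network when each $\mu_i$ may be chosen from a set $\mathcal P_i$ and $w$ from a convex set $\mathcal W$. The set $\mathcal P_i$ may encode QoS constraints or, as in [1], a neighborhood of a nominal target.

**Step 1.** Choose $\mu_i\in\mathcal P_i$ of least variance, separately for each queue.

**Step 2.** Maximize $\gamma$ subject to $\mathcal L(w)\succeq\gamma\operatorname{diag}(\sigma_i^2)$ and $w\in\mathcal W$.

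*Corollary 5:* Suppose these optima are attained, with $w=w^*$ and $\gamma=1/\Lambda^*$. No admissible design has relaxation time below $\Lambda^*$. If the chosen targets satisfy the hypotheses of Theorem 1, this value is attained. If they satisfy those of Theorem 2, then some admissible Jackson policy has relaxation time at most $(\sqrt{\Lambda^*}+\sqrt{2\mathcal R^0})^2$, where $\mathcal R^0$ is the value of $\mathcal R$ at any $w^0\in\mathcal W$.

*Proof:* The first two claims follow from (2), monotonicity of $\Lambda$, and Theorem 1. For $w=(1-s)w^*+sw^0$, Theorem 2 gives $t_J\le\Lambda^*/(1-s)+2\mathcal R^0/s$. Minimize over $s$. ■

## V. Performance Evaluation on Three Targets

**Case 1: Poisson.** Here $C_i=\sigma_i^2$, so $U=\Lambda_\sigma$. The Jackson policy is exactly optimal on every open network, even with unequal means.

**Case 2: Geometric.** Consider a closed network of unit-rate servers at density $\rho$, and let $\varphi=\rho/(1+\rho)$. For $p(k)\propto\varphi^k$, we have $\sigma^2=\varphi/(1-\varphi)^2$ and the classical M/M/1 value $C=\varphi/(1-\sqrt\varphi)^2$. By Corollary 4, the gap on the torus $\mathbb Z_m^d$ is asymptotic to

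$$\frac{2\pi^2}{d\,m^2(1+\rho)^2}\qquad(m\to\infty).$$

On the complete graph it tends to $(1-\sqrt\varphi)^2$. These are the leading constants, at fixed density, in the order estimates of [14].

**Case 3: Bimodal.** Let $p$ be an equal mixture of Poisson laws with means $1$ and $m$. Then $\sigma^2\sim m^2/4$, while testing $1_{>m/2}$ gives $C\ge e^{\Omega(m)}$. Fix $m$ and let the closed network grow. On complete graphs the Jackson policy inherits the large constant $C$. On tori, $C$ disappears from the leading term. In an open network, the pairwise policy removes the dependence on $C$ at every size.

## VI. Conclusion

For a fixed target with $C<\infty$, the single-queue relaxation time governs a large closed Jackson network on the complete graph. On regular graphs with vanishing gap, the variance governs it instead, and centralized reversible control gives no asymptotic gain. For open networks with identical targets, a pairwise rule is exactly optimal. Nonreversible protocols, correlated targets and closed networks with finite buffers are not covered here.

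## Appendix

For $G\in L^2(\mu)$ and $I\subseteq\{1,\dots,n\}$, let $G_I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\,G$. These Hoeffding components are orthogonal and sum to $G$.

### Theorem 1

*Proof:* For any law $p$ on an interval and any eventually constant $h$,

$$\operatorname{Var}_ph=\sum_{k,m}\operatorname{Cov}(1_{>k},1_{>m})\nabla h(k)\nabla h(m).$$

The covariances are nonnegative, with row sums $p(k)\tau_p(k)$. Therefore

$$\operatorname{Var}_ph\le E_p[\tau_p(\nabla h)^2],\qquad E_p\tau_p=\operatorname{Var}_pX.\tag{3}$$

By symmetry, $E\operatorname{Var}(\eta_i\mid\eta_i+\eta_j)=E(\eta_i-\eta_j)^2/4=\sigma^2/2$. So every link carries traffic exactly $w_{ij}$.

Let $f^{ij}$ be $f$ with coordinates $i,j$ exchanged. The conditional expectation of $f$ given $\eta_i+\eta_j$ and the other coordinates is invariant under this exchange. Hence the mean conditional variance is at least $\|f-f^{ij}\|^2/4$. With $x_i=\|f-E_if\|$, inequality (3) gives

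$$\sigma^2\mathcal E(f)\ge\sum_iw_{0i}x_i^2+\tfrac12\sum_{1\le i<j}w_{ij}\|f-f^{ij}\|^2 .$$

Put $u=(1-E_i)E_jf$, $v=(1-E_j)E_if$ and $z=(1-E_i)(1-E_j)f$. Two orthogonal components of $f-f^{ij}$ are $u-v^{ij}$ and $v-u^{ij}$. Also $x_i^2=\|u\|^2+\|z\|^2$ and $x_j^2=\|v\|^2+\|z\|^2$. Thus

$$\tfrac12\|f-f^{ij}\|^2\ge(\|u\|-\|v\|)^2\ge(x_i-x_j)^2 .$$

It follows that

$$\Lambda_\sigma\mathcal E(f)\ge\Lambda_\sigma|x|_w^2/\sigma^2\ge\sum_ix_i^2=\sum_I|I|\,\|f_I\|^2\ge\operatorname{Var}f .$$

Together with (2), this proves the theorem. ■

### Theorem 2

For a function $h$ of coordinate $i$, put $\Gamma_ih(k)=\operatorname{Cov}_{\mu_i}(h,1_{>k})/\mu_i(k)$. For eventually constant $F$,

$$\operatorname{Cov}_{\mu_i}(h,F)=E_{\mu_i}[\Gamma_ih\,\nabla F].\tag{4}$$

Take first $\nabla F=1_{\le m}\Gamma_ih$, then $F(k)=k\wedge m$, and let $m\to\infty$. This gives

$$\|\Gamma_ih\|\le\sqrt{C_i}\,\|h\|,\qquad E_i\Gamma_ih=E_i[(\eta_i-\rho_i)h].\tag{5}$$

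For $G\in L^2(\mu)$ with mean zero, define its *flow* $V$ by

$$V_i=\Gamma_iG^{(i)},\qquad G^{(i)}=\sum_{I\ni i}G_I/|I| .$$

We have $\sum_iG^{(i)}=G$, $E_iG^{(i)}=0$ and $\sum_i\|G^{(i)}\|^2\le\|G\|^2$. Hence, for finitely supported $F$,

$$\langle G,F\rangle=\langle V,\nabla F\rangle,\qquad\sum_i\|V_i\|^2/C_i\le\|G\|^2.\tag{6}$$

*Lemma 1:* Let $H\subseteq\mathbb R^n$ be a subspace on which

$$\sum_i\sigma_i^2x_i^2\le\alpha|x|_w^2,\qquad\max_iC_ix_i^2\le\beta|x|_w^2,\qquad\sum_iC_ix_i^2\le\kappa|x|_w^2 .$$

Then every square-integrable $H$-valued field $a$ satisfies

$$\langle V,a\rangle^2\le\min\{\alpha+2\beta,\kappa\}\,\|G\|^2\|a\|_w^2 .$$

*Proof:* The bound with $\kappa$ follows from (6). For the other, write $\Gamma_iG_I=m_{i,I}+u_{i,I}$ with $m_{i,I}=E_i\Gamma_iG_I$. These two terms lie in the Hoeffding components indexed by $I\setminus i$ and $I$. By (5),

$$\|m_{i,I}\|\le\sigma_i\|G_I\|,\qquad\|u_{i,I}\|\le\sqrt{C_i}\,\|G_I\|.$$

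Each component $a_I$ is $H$-valued. Put $X_k^2=\sum_{|I|=k}\|G_I\|^2$ and $Y_k^2=\sum_{|I|=k}\|a_I\|_w^2$. By Cauchy–Schwarz,

$$\frac1k\sum_{|I|=k}\sum_{i\in I}|\langle m_{i,I},a_i\rangle|\le\frac1k\,(kX_k^2)^{1/2}(\alpha Y_{k-1}^2)^{1/2},$$

$$\frac1k\sum_{|I|=k}\sum_{i\in I}|\langle u_{i,I},a_i\rangle|\le\sqrt\beta\sum_{|I|=k}\|G_I\|\,\|a_I\|_w\le\sqrt\beta\,X_kY_k .$$

So

$$|\langle V,a\rangle|\le\sum_{k\ge0}Y_k\Big(\sqrt{\alpha/(k+1)}\,X_{k+1}+\sqrt\beta\,X_k\Big).$$

The square of the bracket is at most $\alpha X_{k+1}^2+2\beta X_k^2$. For $k=0$ this holds because $X_0=0$, and for $k\ge1$ because $2/(k+1)\le1$. Apply Cauchy–Schwarz once more. ■

*Proof of Theorem 2:* The Jackson policy is a protocol, so (2) gives $\Lambda_\sigma\le t^*\le t_J$. Apply (6) and Lemma 1 with $H=\mathbb R^n$, $G=F-EF$ and $a=\nabla F$. By (1), $\operatorname{Var}F\le U\,\mathcal E(F)$. ■

### Theorem 3

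We split a function on $\Omega_K$ into pieces. A piece on which some queue is long is controlled by that queue's own Poincaré inequality. The remaining piece is extended to the product space with almost the same norm, and Lemma 1 is applied there.

Put $g=n^c$. We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le g^AY$ for all large $n$, where $A$ is an absolute constant independent of $c$. Finitely many such constants occur, and $c$ is chosen small in terms of them. The letter $\delta$ denotes a positive quantity $O^*(n^{-1/2})$ that may change from line to line.

**Step 1: Single-queue estimates.** Assume only $\rho_i,C_i\le2g$ and $\sigma_i^2\ge1/(2g)$. Testing an indicator gives

$$\operatorname{Var}(1_{>k})=\mu_i(\le k)\,\mu_i(>k)\le C_i\mu_i(k).\tag{7}$$

For $k\ge4g$, Markov's inequality and (7) give $\mu_i(>k)\le4g\mu_i(k)$. Iterating,

$$\mu_i(>k)\le e^{1-k/(5g)}\qquad(k\in\mathbb N).\tag{8}$$

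*Tilting.* Replacing each $\mu_i$ by $\mu_i^t(k)\propto e^{tk}\mu_i(k)$ preserves $\nu$ and multiplies all Jackson rates by $e^{-t}$. For bounded $h$, put $\tilde h(k)=e^{tk/2}h(k)$. Then

$$\nabla\tilde h=e^{t(k+1)/2}\nabla h+(e^{t/2}-1)\tilde h .$$

Shift $h$ by a constant so that $E_{\mu_i}\tilde h=0$, and apply the Poincaré inequality to $\tilde h$. This gives

$$C_i^{-1/2}\le e^{t/2}(C_i^t)^{-1/2}+|e^{t/2}-1|.\tag{9}$$

The same holds with the two laws exchanged and $t$ replaced by $-t$.

For $|t|\le n^{-1/5}$, the tilted third moments are $O^*(1)$ by (8). So tilting changes $\rho_i$ by $O^*(n^{-1/5})$. It changes $\sigma_i^2$, $C_i$, $\Lambda_\sigma$, $U$ and $t_J$ by factors $1+O^*(n^{-1/5})$. The derivative of $\sum_i\rho_i$ in $t$ is $\sum_i\sigma_i^2\gtrsim n$. Starting from the hypotheses of the theorem, we may therefore give $K-\sum_i\rho_i$ any value in $[-n^{3/4},n^{3/4}]$ while keeping the bounds assumed in this step.

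*A bounded Stein kernel.* Let $M=\lceil6g^3\log n\rceil$, and define

$$\phi_i(k)=k\wedge M-E(\eta_i\wedge M),\qquad b_i=\Gamma_i\phi_i,\qquad d_i=b_i+\phi_i .$$

By (8), $\|(\eta_i-M)_+\|\le n^{-2}$. Hence $\|\phi_i-(\eta_i-\rho_i)\|\le n^{-2}$ and $\|\phi_i\|\gtrsim1$. From the definition,

$$d_i(0)=0,\qquad\mu_i(k)b_i(k)=\mu_i(k+1)d_i(k+1).\tag{10}$$

The difference $E[\phi_i\mid\eta_i>k]-E[\phi_i\mid\eta_i\le k]$ lies in $[1,M]$. Thus

$$\operatorname{Var}(1_{>k})\le\mu_i(k)b_i(k)\le M\operatorname{Var}(1_{>k}).\tag{11}$$

By (7) and (10), $0\le b_i,d_i\lesssim1$. For $m=\lfloor E(\eta_i\wedge M)\rfloor$,

$$\mu_i(m)b_i(m)=\mu_i(m+1)d_i(m+1)=\tfrac12E|\phi_i|\ge\frac{\|\phi_i\|^2}{2M}\gtrsim1.\tag{12}$$

At every $k\notin\{m,m+1\}$ we have $b_i+d_i\ge|\phi_i|\ge1$. So $b_i+d_i\gtrsim1$ everywhere. Equation (12) also shows that $\mu_i(m),\mu_i(m+1)\gtrsim1$, and hence $\rho_i\gtrsim1$.

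**Step 2: Setup for the upper bound.** Tilt so that $K-\sum_i\rho_i=\Delta:=\lceil g^3\sqrt n\rceil$. Then $K>2\Delta+1$. Let

$$Q=\{0,\dots,M\}^n,\qquad B(\eta)=\sum_ib_i(\eta_i),\qquad D(\eta)=\sum_id_i(\eta_i).$$

Since $D-B=\sum_i\phi_i$, for $s\ge0$ we have

$$D-B\le\Delta+1\ \text{ on }\Omega_{K-s},\qquad|D-B-(\Delta-s)|\le1\ \text{ on }\Omega_{K-s}\cap Q.\tag{13}$$

As $B+D\gtrsim n$, all configurations with at most $K$ packets satisfy $n\lesssim B\le2gMn$.

Let $H=\{x:\sum_i\zeta_ix_i=0\}$, where $\zeta_i=\sigma_i^2$ or $\zeta_i=C_i$ according to which term attains $U$. On $H$ we have $|x_i|\le\max_j|x_i-x_j|$. So Lemma 1 holds with constant $U$, and

$$\sum_i\sigma_i^2x_i^2\le U|x|_w^2,\qquad C_ix_i^2\le U|x|_w^2\qquad(x\in H).\tag{14}$$

We need two more properties of the flow $V$ of $G$. Put $\|Z\|_b^2=\sum_i\|\sqrt{b_i}Z_i\|^2$. Cauchy–Schwarz and (11) give $\mu_i(k)(\Gamma_ih(k))^2/b_i(k)\le\|h\|^2$. Summing over $k\le M$,

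$$|\langle V,Z\rangle|\le\sqrt{M+1}\,\|G\|\,\|Z\|_b\qquad\text{for $Z$ supported in $Q$}.\tag{15}$$

Next, if $G$ is finitely supported, then

$$\Big\|\sum_iV_i\Big\|\lesssim\|G\|+\|\nabla G\|_b+\Big\|\sum_ib_i\nabla_iG\Big\|.\tag{16}$$

Indeed, the terms $u_{i,I}$ contribute at most $\sqrt{2g}\|G\|$. In $m_{i,I}=E_i[(\eta_i-\rho_i)G_I]$, replacing $\eta_i-\rho_i$ by $\phi_i$ costs at most $n^{-2}\sum_i\|G^{(i)}\|\le\|G\|$ in total. Put $P_i=b_i\nabla_iG$ and $P=\sum_iP_i$. By (4), $E_i[\phi_iG]=E_iP_i$. What remains is therefore

$$\sum_J\frac1{|J|+1}\sum_{i\notin J}(P_i)_J=\sum_J\frac1{|J|+1}\Big(P_J-\sum_{i\in J}(P_i)_J\Big).$$

By orthogonality and Cauchy–Schwarz, its norm is at most $\|P\|+(\sum_i\|P_i\|^2)^{1/2}$. This proves (16).

A *pair* consists of a function $f$ on $\Omega_K$ and a function $v$ on $\Omega_{K-1}$. Its *residual* is the field $a_i=T_if-v$ on $\Omega_{K-1}$. Suppose $a=a'+\varepsilon$ on $\Omega_{K-1}$, with $a'$ taking values in $H$. Put $N=\|f\|+\|a\|$. Steps 3 and 4 prove, in two situations, that

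$$\|f\|\le(1+\delta)\sqrt U\,\|a'\|_w+2\sqrt g\,\|\varepsilon\|+\sqrt\delta\,N.\tag{17}$$

**Step 3: A long queue.** Fix $j$, and let $1_k$ be the indicator of $\{\eta_j=k\}$. We claim that every pair satisfies

$$\|v1_k\|\le(1+\delta)\|f1_k\|+\delta\|a1_k\|.\tag{18}$$

Let $B'=B-b_j$. The weights $b_i/B'$, $i\ne j$, sum to one and are $O^*(1/n)$. Since $v=T_if-a_i$, Minkowski's inequality gives

$$\|v1_k\|\le\Big(\sum_{i\ne j}\big\|\sqrt{b_i/B'}\,(T_if)1_k\big\|^2\Big)^{1/2}+\delta\|a1_k\|.$$

By (10), the sum equals $E\big[f^21_k\sum_{i\ne j}d_i(\eta_i)/B'(\eta-e_i)\big]$. The inner sum is at most $D/(B-O^*(1))\le1+\delta$, by (13). This proves (18). Summing in squares over $k$ gives

$$\|v\|\le2\|f\|+\|a\|.\tag{19}$$

*Now suppose that $f$ vanishes unless $\eta_j>M/4$.* Put $h(k)=\|f1_k\|/\sqrt{\mu_j(k)}$. Then $\|(T_jf)1_k\|=\sqrt{\mu_j(k)}\,h(k+1)$. Since $T_jf=v+a_j$, (18) yields

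$$\|(\nabla h)_+\|\le\|a_j\|+\delta N .$$

Define $\bar h$ by $\bar h(0)=0$ and $\nabla\bar h=(\nabla h)_+$. Then $\bar h\ge h$, and $\bar h$ vanishes for $k\le M/4$. By (8), its support has probability at most $1/n$. Therefore

$$(1-1/n)\|f\|^2\le\operatorname{Var}_{\mu_j}\bar h\le C_j(\|a_j\|+\delta N)^2 .$$

With (14), this proves (17).

**Step 4: No long queue.** *Suppose that $f,v,a',\varepsilon$ are supported in $Q$.* We construct an extension $F$, depending linearly on $f$ alone, and prove (17) *provided that $EF=0$*.

*Construction.* Let $\theta_i=b_i/B$ and $\Theta u=\sum_i\theta_iT_iu$. This operator maps functions on $\Omega_{K-s}\cap Q$ to functions on $\Omega_{K-s-1}\cap Q$. For $0\le s\le2\Delta$, set

$$\omega_s=\exp\Big(\frac{s(2\Delta-s)}{2B}\Big),\qquad W=\sum_{s=0}^{2\Delta}\omega_s,\qquad F_s=\Theta^s\big(f/\sqrt W\big),\qquad F=\sum_{s=0}^{2\Delta}F_s .$$

Then $\omega_s\ge1$, $\omega_0=\omega_{2\Delta}=1$, and $W\ge\omega_\Delta\ge n^4$. Since $\log\omega_s\lesssim1$, removing a packet changes each of $B$, $\omega_s$ and $W$ by a factor $1+O^*(1/n)$. By (13), and because $(\Delta/B)^2\lesssim1/n$,

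$$\omega_{s+1}/\omega_s=(1+O^*(1/n))\,D/B\qquad\text{on }\Omega_{K-s}\cap Q .$$

For $u$ on $\Omega_{K-s}\cap Q$ and $s\le\ell\le2\Delta$, define $[u]_\ell^2=E[|u|^2\omega_\ell/\omega_s]$. When $s=\ell$, this is $\|u\|^2$. When $s<\ell$, (10) and the last display give

$$\big[\sqrt{\theta_i}\,T_iu\big]_\ell^2=(1+O^*(1/n))\big[\sqrt{d_i/D}\;u\big]_\ell^2.\tag{20}$$

Summing over $i$ and using Jensen's inequality gives the first bound below. The second follows from (20) and $B,d_i^{-1}D$ being $\lesssim n$ and $\gtrsim n$, respectively:

$$[\Theta u]_\ell\le(1+O^*(1/n))[u]_\ell,\qquad\big[\sqrt{b_i}\,T_iu\big]_\ell\lesssim[u]_\ell.\tag{21}$$

Note that $(1+O^*(1/n))^{2\Delta}\le1+\delta$. For $u$ on $\Omega_{K-1}\cap Q$, put $\mathcal Ju=\sum_{\ell=1}^{2\Delta}\Theta^{\ell-1}(u/\sqrt W)$. The summands have disjoint supports, and so

$$\sum_{\ell=1}^{2\Delta}\big[u/\sqrt W\big]_\ell^2\le\|u\|^2,\qquad\|\mathcal Ju\|\le(1+\delta)\|u\|.\tag{22}$$

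The same bounds hold for vector fields, in both $\|\cdot\|$ and $\|\cdot\|_w$. Also, $\mathcal J$ preserves $H$-valued fields.

*The gradient of $F$.* For $1\le s\le2\Delta$, let $A_s$ be the restriction of $\nabla F$ to $\Omega_{K-s}$. Thus $A_{s,i}=T_iF_{s-1}-F_s$, and

$$\sum_ib_iA_{s,i}=0.\tag{23}$$

We have $\sqrt W\,T_iF_0=v+a_i+\varepsilon_i'$ with $|\varepsilon_i'|\lesssim|v+a_i|/n$. Hence

$$\sqrt W A_1=a+\varepsilon'+z\mathbf 1,\qquad z=-\sum_i\theta_i(a_i+\varepsilon_i').$$

By (19) and $\sum_i\theta_i^2\lesssim1/n$, both $\|\varepsilon'\|$ and $\|z\|$ are at most $\delta N$. So (22) gives

$$\sum_{\ell=1}^{2\Delta}[A_1]_\ell^2\lesssim N^2.\tag{24}$$

For $1\le s<2\Delta$ and $\eta\in\Omega_{K-s-1}$, the identity $F(\eta)=\Theta F(\eta)$ gives

$$(A_{s+1,i}-\Theta A_{s,i})(\eta)=-\sum_j\theta_j(\eta)A_{s,j}(\eta+e_i)=\frac{\nabla b_i(\eta_i)}{B(\eta)}A_{s,i}(\eta+e_i).$$

The last equality uses (23) at $\eta+e_i$. Put $Z_s=A_s-\Theta^{s-1}A_1$. Then $Z_1=0$ and

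$$Z_{s+1,i}=\sum_{j\ne i}\theta_jT_jZ_{s,i}+\frac1B\,T_i(b_iZ_{s,i})+\frac{\nabla b_i}B\,T_i\Theta^{s-1}A_{1,i}.$$

Multiply by $\sqrt{b_i}$, which commutes with $T_j$ for $j\ne i$. The first term is then at most $\Theta|\sqrt{b_i}Z_{s,i}|$ in absolute value. For $s<\ell$, (21) yields

$$\big[\sqrt{b_i}Z_{s+1,i}\big]_\ell\le(1+O^*(1/n))\big[\sqrt{b_i}Z_{s,i}\big]_\ell+O^*(1/n)\,[A_{1,i}]_\ell .$$

There are $O^*(\sqrt n)$ steps. Hence, for $1\le s\le\ell$,

$$\big[\sqrt{b_i}Z_{s,i}\big]_\ell\le\delta\,[A_{1,i}]_\ell,\qquad\big[\sqrt{b_i}A_{s,i}\big]_\ell\lesssim[A_{1,i}]_\ell.\tag{25}$$

The rest of $\nabla_iF$ is the boundary term $Z_i^\partial=T_iF_{2\Delta}-F_0$. We have $\|F_0\|\le n^{-2}\|f\|$. Also $\|F_{2\Delta}\|\le2\|F_0\|$, by (21) with $\ell=2\Delta$. So (10) gives $\|Z^\partial\|_b\lesssim n^{-3/2}\|f\|$.

Let $Z=Z^\partial+\sum_sZ_s$, which is supported in $Q$. By (24) and (25),

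$$\nabla F=\mathcal Ja'+\mathcal J(\varepsilon+\varepsilon')+(\mathcal Jz)\mathbf 1+Z,\qquad\|Z\|_b\le\delta N,\qquad\|\nabla F\|_b\lesssim N.\tag{26}$$

By (23), only the boundary term contributes to $\sum_ib_i\nabla_iF$. Thus

$$\Big\|\sum_ib_i\nabla_iF\Big\|\lesssim\sqrt n\,\|Z^\partial\|_b\lesssim N.\tag{27}$$

*The norm of $F$.* We have $\Theta(F_{s-1}^2)=F_s^2+\sum_i\theta_iA_{s,i}^2$. For $1\le s\le\ell$, (20) and (25) then give

$$[F_s]_\ell^2=(1+O^*(1/n))[F_{s-1}]_\ell^2+O^*(1/n)[A_1]_\ell^2 .$$

Iterate up to $s=\ell$ and sum over $\ell$. Since $\sum_{\ell=0}^{2\Delta}[F_0]_\ell^2=\|f\|^2$, (24) yields

$$\big|\,\|F\|^2-\|f\|^2\big|\le\delta N^2.\tag{28}$$

*Applying the product inequality.* Suppose $EF=0$, and let $V$ be the flow of $F$. By (16) and (26)–(28), $\|\sum_iV_i\|\lesssim N$. Insert (26) into $\|F\|^2=\langle V,\nabla F\rangle$. Bound the four terms by Lemma 1, by (6), by this estimate on $\sum_iV_i$, and by (15), respectively. We obtain

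$$\|F\|^2\le(1+\delta)\|F\|\big(\sqrt U\|a'\|_w+\sqrt{2g}\,\|\varepsilon\|\big)+\delta N^2 .$$

With (28), this proves (17).

**Step 5: Combining the pieces.** Put $\lambda=g^{-3}$, $y_0=n^2$, and $y_j=e^{\lambda\eta_j/2}$ for $j\ge1$. With $|\cdot|$ the Euclidean norm, define

$$\chi_j=\big(y_j/|y|-1/n\big)_+\qquad(0\le j\le n).$$

Then $1-\delta\le|\chi|\le1$. If $\chi_0>0$, then $|y|<n^3$, so $\eta\in Q$. If $\chi_j>0$ with $j\ge1$, then $y_j>n$, so $\eta_j>M/4$.

Adding a packet at $i$ increases $|y|$ and changes $y$ by at most $\lambda y_i$. It therefore changes $y/|y|$ by at most $\lambda y_i/|y|$. Hence $\sum_i|\nabla_i\chi|^2\le\lambda^2$.

Consider the span of the constants and an eigenfunction of the Jackson policy for the spectral gap. Choose $f\ne0$ in this plane so that the extension of $\chi_0f$ has mean zero. Put $v=\sum_i\zeta_iT_if/\sum_i\zeta_i$, so that the residual $a$ is $H$-valued. By (1),

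$$\|a\|_w^2\le\|f\|^2/t_J .$$

We may assume $t_J\ge U$. Then (14) gives $\|a\|\le\sqrt{2g}\,\|f\|$.

The pair $(\chi_jf,\chi_jv)$ has residual $\chi_ja+\varepsilon^j$, where $\varepsilon_i^j=(\nabla_i\chi_j)(v+a_i)$. By (19),

$$\Big(\sum_j\|\varepsilon^j\|^2\Big)^{1/2}\le\lambda(\|v\|+\|a\|)\le5\sqrt g\,\lambda\|f\|.$$

Step 3 applies to each $j\ge1$. Step 4 applies to $j=0$, because $\eta+e_i\in Q$ implies $\eta\in Q$, so that $\varepsilon^0$ is supported in $Q$. Sum (17) in squares over $j$, using Minkowski's inequality:

$$\|f\|\le\Big(\sqrt{U/t_J}+10g^{-2}+O^*(n^{-1/4})\Big)\|f\|.$$

Thus $t_J\le(1+O(g^{-2}))U$. Undoing the tilt preserves this bound.

**Step 6: The lower bound.** We need a uniform version of the classical formula for conditioned fluctuations [21]. Tilt instead so that $\sum_i\rho_i=K$. Let $X_i=\eta_i-\rho_i$, $S=\sum_iX_i$, $\Sigma^2=\sum_i\sigma_i^2$ and $\psi_i(u)=Ee^{\mathrm iuX_i}$. Choose $x$ attaining $\Lambda_\sigma$, with $\sum_i\sigma_i^2x_i=0$ and $\sum_i\sigma_i^2x_i^2=1$. Put $f=\sum_ix_iX_i$.

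For $|u|\le n^{-2/5}$, Taylor expansion gives

$$m_i:=\frac{E[X_ie^{\mathrm iuX_i}]}{\psi_i}=\mathrm iu\sigma_i^2+O^*(u^2),\qquad\frac{E[X_i^2e^{\mathrm iuX_i}]}{\psi_i}-m_i^2=\sigma_i^2+O^*(|u|).$$

It also gives $\prod_i\psi_i=e^{-\Sigma^2u^2/2}(1+O^*(n^{-1/5}))$. Moreover, $\sum_ix_im_i=O^*(u^2\sqrt n)$. By independence, for $k=0,1,2$,

$$E[f^ke^{\mathrm iuS}]=e^{-\Sigma^2u^2/2}\big(1_{k\ne1}+O^*(n^{-1/5})\big).$$

By (12), each $\mu_i$ has two adjacent atoms of mass $\gtrsim1$. Hence $1-|\psi_i(u)|\gtrsim u^2$ for $|u|\le\pi$. Each term in the expansion of $E[f^ke^{\mathrm iuS}]$ contains at least $n-2$ factors $\psi_i$. So the range $n^{-2/5}<|u|\le\pi$ contributes less than any power of $1/n$. Fourier inversion yields

$$\mu(\Omega_K)=\frac{1+O^*(n^{-1/5})}{\Sigma\sqrt{2\pi}},\qquad\operatorname{Var}_\nu f=1+O^*(n^{-1/5}).\tag{29}$$

The first formula holds in the same way for $\mu(\Omega_{K-1})$, and for $\mu(\eta_2+\dots+\eta_n=K-k)$ with $0\le k\le g$.

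Every protocol has $\mathcal E(f)\le|x|_w^2=1/\Lambda_\sigma$. Therefore $t^*\ge(1-O^*(n^{-1/5}))\Lambda_\sigma$. The Jackson traffic is $w_{ij}(1+O^*(n^{-1/5}))$, with the same factor on all links, so $t^*\le(1+O^*(n^{-1/5}))t_J$. Both bounds survive undoing the tilt. With Step 5, they prove the theorem. ■

### Corollary 4

*Proof:* Tilt $p$ by $t_n\to0$ so that its mean is $K/n$. By (8) and (9), the tilted variance and single-queue relaxation time converge to $\sigma^2$ and $C$. Theorem 3 then applies, with $\Lambda_\sigma\sim\sigma^2/\gamma_n$ and $\Lambda_C\sim C/\gamma_n$.

Oliveira and Peres [22, Thm. 1] show that the lazy random walk on a connected regular graph has maximal expected hitting time at most $20n\sqrt{t_{\rm rel}+1}$. Here $t_{\rm rel}=2/\gamma_n\ge1$. Its commute times are $2n$ times the effective resistances for $w$. Hence $R_i\le40/\sqrt{\gamma_n}$.

It remains to show $\liminf t_J\ge C$. For fixed $k$, Step 6 gives

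$$\mu(\eta_2+\dots+\eta_n=K-k)/\mu(\Omega_K)\to1 .$$

Take $f=h(\eta_1)$ with $h$ eventually constant. Then $\operatorname{Var}_\nu f\to\operatorname{Var}_ph$. By (1) and $\sum_jw_{1j}=1$, also $\mathcal E(f)\to E_p(\nabla h)^2$. Take the supremum over $h$.

If $C=\infty$, $\sigma^2<\infty$ and $K=\lfloor\rho n\rfloor$, the displayed limit follows from the local limit theorem for independent, identically distributed lattice variables of span one. The same test functions then give $t_J\to\infty$. ■
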